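# Adaptive Splitting Methods and Tight Complexity Bounds for Inclusions with a Set-Valued Lipschitz Forward Operator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inclusion $0\in(\mathcal K+\mathcal B)z$ in a Hilbert space when the forward operator $\mathcal K$ is set-valued. Here $\mathcal B$ is maximal monotone, while $\mathcal K$ has closed convex values, is $L$-Lipschitz in the Hausdorff distance, and is $\mu$-strongly monotone in the existential (relaxed one-sided Lipschitz) sense. The iterations of Beyn, Rieger and Weth for this class require $\mathcal B=0$ and $L<2\mu$. For all $L\ge\mu>0$ we give a strongly convergent splitting method whose residual decreases by the factor $\sqrt{1-\mu^2/L^2}$ per step, and an adaptive version that uses neither constant. Our main result is a matching lower bound. For $L\ge3\mu$ and in sufficiently high dimension, no method has a worst-case factor below $\sqrt{1-5\mu^2/L^2}$, even if it is randomized and sees entire values of $\mathcal K$. The complexity is then $\Theta((L/\mu)^2\log(1/\varepsilon))$, whereas Tseng's method needs only $O((L/\mu)\log(1/\varepsilon))$ steps when $\mathcal K$ is single-valued.

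**Keywords:** Inclusion problem; Oracle complexity; Relaxed one-sided Lipschitz mapping; Tseng's type method

## 1. Introduction

Convex programs, variational inequalities and signal recovery models can often be written as inclusions for a sum of two operators. Splitting methods solve them by handling the two operators separately (see [1]).

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\text{find } z\in\mathcal H\ \text{ such that }\ 0\in(\mathcal K+\mathcal B)z,\tag{1.1}$$

and write $\Omega$ for its solution set. The maximal monotone operator $\mathcal B$ is used through its resolvent $J_\eta^{\mathcal B}=(\mathcal I+\eta\mathcal B)^{-1}$. The forward operator $\mathcal K$ is used through its values.

Suppose first that $\mathcal K$ is single-valued, $L$-Lipschitz and $\mu$-strongly monotone, and put $\kappa=L/\mu$. The forward-backward method [2],

$$x_{n+1}=J_\eta^{\mathcal B}(x_n-\eta\mathcal Kx_n),\tag{1.2}$$

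reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps. Tseng [3] added a correction:

$$s_n=J_\eta^{\mathcal B}(x_n-\eta\mathcal Kx_n),\qquad x_{n+1}=s_n-\eta(\mathcal Ks_n-\mathcal Kx_n).\tag{1.3}$$

This lowers the count to $O(\kappa\log(1/\varepsilon))$ (Lemma 2.6).

Kitkuan, Padcharoen and Akkasriworn [4] combined (1.3) with inertia, a shrinking factor, a viscosity term and a non-monotone step size. One of their aims was to avoid linesearches, whose trial steps are left out of the usual complexity counts. Further adaptive and Hölder variants appear in [5, 6]. In all these works the forward operator is single-valued.

However, the preliminaries of [4] introduce the Hausdorff distance, and Example 2.5 there tests a set-valued map for monotonicity by asking that, for a given element of one value, *there exist* a suitable element of another. Neither notion enters the algorithms of [4]. They are our starting point.

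A Hausdorff-Lipschitz operator that is monotone in the usual sense must be single-valued (Lemma 2.2). The existential condition has no such defect:

$$\forall x,y\in\mathcal H\ \ \forall u\in\mathcal Kx\ \ \exists v\in\mathcal Ky:\quad\langle u-v,x-y\rangle\ge\mu\|x-y\|^2.\tag{1.4}$$

Up to sign, this is the relaxed one-sided Lipschitz condition from the theory of differential inclusions [7]. For $\mathcal B=0$, Beyn and Rieger [8] studied in $\mathbb R^m$ the iteration

$$x_{n+1}=x_n-\tfrac1{2\mu}P_{\mathcal Kx_n}(0),\tag{1.5}$$

where $P_C$ is the projection onto $C$. It converges with factor $\kappa/2$ when $\kappa<2$. In a narrower range, another step size in [8] gives the factor $\sqrt{1-\kappa^{-2}}$. Rieger and Weth [9] treated Hilbert spaces, with bounded values, an additional hemicontinuity hypothesis and again $\kappa<2$.

Two questions arise. Can (1.1) be solved under (1.4) for every $\kappa$? If so, does a correction of Tseng's type still reduce $\kappa^2$ to $\kappa$?

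In this paper we answer yes to the first and no to the second. Let $\mathcal K$ be $L$-Lipschitz with nonempty closed convex values, and let (1.4) hold with $0<\mu\le L$.

- A single element $v$ satisfies both (1.4) and the Lipschitz inequality (Theorem 3.1).
- Problem (1.1) is solvable without any compactness hypothesis, and a splitting method converges with factor $\sqrt{1-\kappa^{-2}}$ (Theorem 3.3). An adaptive version has the same order, with every trial step counted, provided its upper step bound is at least $\mu/L^2$ (Theorem 3.4).
- For $\kappa\ge3$ and in high dimension, every method needs order $\kappa^2\log(1/\varepsilon)$ evaluations in the worst case (Theorem 3.5 and Corollary 3.6). No correction, inertia, anchoring or step size rule recovers the order of (1.3).

We also prove solvability for locally Hölder operators with bounded values and exponent above $2/3$. For $\mu=0$ and bounded $\operatorname{dom}\mathcal B$ we obtain an $O(n^{-1/2})$ residual bound.

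## 2. Preliminaries

Let $\mathbb B$ be the closed unit ball and $\mathcal D$ the Hausdorff distance. Unless stated otherwise, $\mathcal K:\mathcal H\to2^{\mathcal H}$ has nonempty closed convex values, which may be unbounded. Put

$$g(x,d)=\inf_{u\in\mathcal Kx}\langle u,d\rangle,\qquad R(x)=\operatorname{dist}(0,\mathcal Kx+\mathcal Bx).$$

**Definition 2.1.** The operator $\mathcal K$ is *$L$-Lipschitz* if $\mathcal D(\mathcal Kx,\mathcal Ky)\le L\|x-y\|$ for all $x,y$. It is *existentially $\mu$-monotone* if (1.4) holds.

**Lemma 2.2** (cf. [10]). *If $\mathcal K$ is $L$-Lipschitz and monotone in the usual sense, then it is single-valued.*

*Proof.* Let $u,u'\in\mathcal Kx$ and $0<t<1/L$. Put $y=x+t(u'-u)$ and $v=P_{\mathcal Ky}u$. Then $0\le\langle v-u',u'-u\rangle\le(Lt-1)\|u'-u\|^2$. □

**Example 2.3.** The following operators are Lipschitz and existentially monotone.

(a) $\mathcal Kx=[0,\max\{x,0\}/4]$ on $\mathbb R$, with $\mu=0$. This extends the first branch of Example 2.5 in [4].

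(b) $\mathcal K=\mathcal I-T$, where $T$ is $\ell$-Lipschitz with closed convex values and $\ell\le1$. Here $\mu=1-\ell$.

(c) The convex hull of finitely many single-valued, Lipschitz, $\mu$-strongly monotone operators.

**Lemma 2.4.**

(a) *$\mathcal K$ is $L$-Lipschitz if and only if $g(y,d)\le g(x,d)+L\|y-x\|\|d\|$ for all $x,y,d$.*

(b) *If $\mathcal K$ is existentially $\mu$-monotone, then $g(x-td,d)\le g(x,d)-\mu t\|d\|^2$ for all $x,d$ and $t\ge0$. The converse holds when the values are bounded.*

*Proof.* Part (a) follows by separation, since $\mathcal Ky+t\mathbb B$ is closed and convex. For (b), apply (1.4) with $y=x-td$. Conversely, take $d=x-y$ and $t=1$, and let $v$ attain $g(y,d)$. □

**Lemma 2.5.**

(a) ([1]) *If $\mathcal B$ is maximal monotone, then $J_\eta^{\mathcal B}$ is single-valued on all of $\mathcal H$, and each $\mathcal Bx$ is closed and convex. If $x_k\to x$, $b_k\rightharpoonup b$ and $b_k\in\mathcal Bx_k$, then $b\in\mathcal Bx$.*

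(b) ([11, Corollary 16.4.1]) *If $C\subset\mathbb R^m$ is closed and convex and its interior meets that of $\tau\mathbb B$, then*

$$\min_{v\in C\cap\tau\mathbb B}\langle v,d\rangle=\max_{d'}\Big[\inf_{v\in C}\langle v,d'\rangle-\tau\|d'-d\|\Big].$$

(c) ([12]) *Let $\phi:\mathcal H\to[0,\infty]$ be lower semicontinuous, $\phi(x)<\infty$ and $\lambda>0$. There is $z$ with $\phi(z)+\lambda\|z-x\|\le\phi(x)$ and $\phi(y)\ge\phi(z)-\lambda\|y-z\|$ for all $y$.*

We record the standard single-valued rate for comparison.

**Lemma 2.6.** *Let $\mathcal K$ be single-valued, $L$-Lipschitz and $\mu$-strongly monotone, and let $z\in\Omega$. Then (1.3) with $\eta=1/(2L)$ satisfies*

$$\|x_{n+1}-z\|^2\le\Big(1-\frac3{3\kappa+4}\Big)\|x_n-z\|^2.$$

*Proof.* Since $(x_n-x_{n+1})/\eta\in(\mathcal K+\mathcal B)s_n$ and $\|x_{n+1}-s_n\|\le\frac12\|x_n-s_n\|$, we have

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac34\|x_n-s_n\|^2-\kappa^{-1}\|s_n-z\|^2.$$

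Now use $\frac34a^2+\kappa^{-1}b^2\ge(a+b)^2/(\frac43+\kappa)$. □

## 3. Main Results

**Assumption 1.**

(A1) $\mathcal B$ is maximal monotone.

(A2) $\mathcal K$ has nonempty closed convex values, is $L$-Lipschitz and is existentially $\mu$-monotone, where $L>0$ and $0\le\mu\le L$.

(A3) $\mu>0$.

The two conditions in (A2) may be met by different elements of $\mathcal Ky$. Convexity allows us to meet them together, with no loss in either constant.

**Theorem 3.1.** *Under (A2), for all $x,y$ and $u\in\mathcal Kx$ there is $v\in\mathcal Ky$ such that*

$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^2\quad\text{and}\quad\|u-v\|\le L\|x-y\|.$$

*Proof.* We may write $x-y=te$ with $t>0$ and $\|e\|=1$. The set $W=\{w\in L\mathbb B:\langle w,e\rangle\ge\mu\}$ is nonempty, convex and weakly compact. We must show that $u$ lies in the closed convex set $\mathcal Ky+tW$.

Let $\|d\|=1$ and $s\ge0$. Passing from $x$ to $y$ through $x-tsd$, Lemma 2.4 gives

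$$g(y,d)\le g(x-tsd,d)+Lt\|e-sd\|\le\langle u,d\rangle-t\big(\mu s-L\|e-sd\|\big).$$

By the minimax theorem,

$$\min_{w\in W}\langle w,d\rangle=\sup_{s\ge0}\min_{w\in L\mathbb B}\big[\langle w,d-se\rangle+\mu s\big]=\sup_{s\ge0}\big(\mu s-L\|d-se\|\big).$$

Since $d$ and $e$ are unit vectors, $\|d-se\|=\|e-sd\|$. Hence $g(y,d)+t\min_{w\in W}\langle w,d\rangle\le\langle u,d\rangle$ for every unit vector $d$. The separation theorem finishes the proof. □

Our methods repeat the following step. Given $x$, $u\in\mathcal Kx$, $b\in\mathcal Bx$ and $\eta>0$, compute

$$s=J_\eta^{\mathcal B}(x-\eta u),\qquad b'=\frac{x-s}\eta-u,\qquad u'=P_{\mathcal Ks}(-b').\tag{3.1}$$

Then $b'\in\mathcal Bs$. The step costs one resolvent and one projection.

**Lemma 3.2.** *Let (A1) and (1.4) hold. In (3.1), put $r=u+b$, $r'=u'+b'$, $p=(x-s)/\eta$ and $\Delta=\|u'-u\|=\|r'-p\|$. Then:*

(a) $\|p\|\le\|r\|$.

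(b) *Under (A2), $\|r'\|\le q_\eta\|p\|$, where $q_\eta=\sqrt{1-2\eta\mu+\eta^2L^2}$.*

(c) *The point $y=x-\eta r'$ satisfies $\|y-s\|=\eta\Delta$ and*

$$(1+2\eta\mu)\|r'\|^2+\Delta^2\le\|r\|^2+2\mathcal D(\mathcal Ky,\mathcal Ks)\|r'\|.$$

*Proof.* (a) We have $0\le\langle b-b',x-s\rangle=\eta\langle r-p,p\rangle$.

(b) Choose $v\in\mathcal Ks$ by Theorem 3.1. As $r'$ is the least-norm element of $\mathcal Ks+b'$,

$$\|r'\|^2\le\|v+b'\|^2=\|p-(u-v)\|^2\le q_\eta^2\|p\|^2.$$

(c) Clearly $y-s=\eta(p-r')$. By (1.4) there is $v\in\mathcal Ky$ with $\langle v,r'\rangle\le\langle u,r'\rangle-\eta\mu\|r'\|^2$. The variational inequality for the least-norm element gives

$$\|r'\|^2\le\langle P_{\mathcal Ks}v+b',r'\rangle\le\langle p,r'\rangle-\eta\mu\|r'\|^2+\mathcal D(\mathcal Ky,\mathcal Ks)\|r'\|.$$

Insert $2\langle p,r'\rangle=\|p\|^2+\|r'\|^2-\Delta^2$ and use (a). □

---

**Algorithm 1.** Splitting method with a set-valued forward operator

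**Initialization:** Choose $\eta\in(0,2\mu/L^2)$, $x_0\in\operatorname{dom}\mathcal B$ and $b_0\in\mathcal Bx_0$. Set $u_0=P_{\mathcal Kx_0}(-b_0)$.

**Step 1:** Apply (3.1) to $(x_n,u_n,b_n)$.

**Step 2:** Set $(x_{n+1},u_{n+1},b_{n+1})=(s,u',b')$. Increase $n$ and return to Step 1.

---

Write $r_n=u_n+b_n\in(\mathcal K+\mathcal B)x_n$. By Theorem 3.1, $\mathcal I-\eta\mathcal K$ is a set-valued contraction, so the next argument is in the spirit of Nadler [13].

**Theorem 3.3.** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to a point $z\in\Omega$, and*

$$\|r_n\|\le q_\eta^n\|r_0\|,\qquad\|x_n-z\|\le\frac{\eta q_\eta^n}{1-q_\eta}\|r_0\|.$$

*For $\eta=\mu/L^2$ we have $q_\eta=\sqrt{1-\kappa^{-2}}$. Moreover,*

$$\operatorname{dist}(x,\Omega)\le R(x)/\mu\qquad(x\in\operatorname{dom}\mathcal B).\tag{3.2}$$

*Proof.* Lemma 3.2 gives the residual bound, together with $\|x_{n+1}-x_n\|\le\eta\|r_n\|$ and $\|u_{n+1}-u_n\|\le2\|r_n\|$. Thus $x_n\to z$ at the stated rate, $u_n\to u$ and $b_n\to-u$. Both graphs are closed, so $u\in\mathcal Kz$ and $-u\in\mathcal Bz$.

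For (3.2), start at $x_0=x$ and note that $\eta/(1-q_\eta)\to1/\mu$ as $\eta\to0$. Then take the infimum over $b_0\in\mathcal Bx$. □

As in [4], we next let the step size rise and fall without knowledge of the constants.

---

**Algorithm 2.** Adaptive splitting method

**Initialization:** Choose $0<\eta_0\le\bar\eta$, and choose $(x_0,u_0,b_0)$ as in Algorithm 1.

**Step 1:** Apply (3.1) to $(x_n,u_n,b_n)$ with $\eta=\eta_n$.

**Step 2:** If

$$\|u'+b'\|^2+\tfrac12\|u'-u_n\|^2\le\|u_n+b_n\|^2,\tag{3.3}$$

accept $(s,u',b')$ as the next triple and set $\eta_{n+1}=\min\{2\eta_n,\bar\eta\}$. Otherwise keep the current triple and set $\eta_{n+1}=\eta_n/2$. In both cases increase $n$ and return to Step 1.

---

**Theorem 3.4.** *Let Assumption 1 hold. Put $\hat L=\max\{L,\sqrt{\mu/\bar\eta}\}$ and $n_*=1+|\log_2(\eta_0\hat L^2/\mu)|$. Then Algorithm 2 satisfies*

$$\|r_n\|\le\Big(1+\frac{\mu^2}{2\hat L^2}\Big)^{-(n-n_*)/4}\|r_0\|,$$

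*and $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Replacing $L$ by $\hat L$, we may assume $\bar\eta\ge\mu/L^2$. Lemma 3.2(c) gives

$$\|r'\|^2+\Delta^2+2\eta_nL\|r'\|\big(\kappa^{-1}\|r'\|-\Delta\big)\le\|r_n\|^2.\tag{3.4}$$

**Claim 1.** *If $\eta_n\le\mu/L^2$, the step is accepted.*

Indeed, $2\eta_nL\Delta\|r'\|\le\frac12\Delta^2+2\eta_n^2L^2\|r'\|^2\le\frac12\Delta^2+2\eta_n\mu\|r'\|^2$. So (3.4) implies (3.3).

**Claim 2.** *An accepted step with $\eta_n\ge\mu/(2L^2)$ satisfies $(1+\frac12\kappa^{-2})\|r'\|^2\le\|r_n\|^2$.*

If $\Delta\ge\kappa^{-1}\|r'\|$, this follows from (3.3). Otherwise, (3.4) and $2\eta_nL\ge\kappa^{-1}$ give

$$\|r_n\|^2\ge(1+\kappa^{-2})\|r'\|^2+\Delta^2-\kappa^{-1}\Delta\|r'\|\ge(1+\tfrac34\kappa^{-2})\|r'\|^2.$$

**Claim 3.** *At least $(n-n_*)/2$ of the first $n$ steps are as in Claim 2.*

Let $k_n=\log_2(\eta_nL^2/\mu)$, and let $n_0$ be the first index with $k_{n_0}\ge-1$. By Claim 1, $k_n$ rises by one at each earlier step. Hence $n_0+\max\{k_{n_0},0\}\le|k_0|$. Claim 1 also gives $k_n\ge-1$ for all $n\ge n_0$.

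If $A$ of the steps $n_0,\dots,n-1$ are accepted, then

$$-1\le k_n\le k_{n_0}+A-(n-n_0-A).$$

This proves the claim for $n\ge n_0$. For $n<n_0$ it is trivial.

The residuals never increase, so the bound follows. Finally, $\|x_{n+1}-x_n\|\le\bar\eta\|r_n\|$ and $\|u_{n+1}-u_n\|\le\sqrt2\|r_n\|$. Convergence follows as in Theorem 3.3. □

We turn to the lower bound, for which $\mathcal B=0$. A *method with $n$ evaluations* chooses points $x_0,\dots,x_{n-1}$, receives the entire set $\mathcal Kx_k$ after each choice, and returns $x_n$. Each point may be any measurable function of the earlier answers and a random seed. The constants $\mu$ and $L$ are known to the method.

**Theorem 3.5.** *Let $\mu>0$, $\kappa=L/\mu\ge3$, $q=\sqrt{1-5/\kappa^2}$, $n\ge0$ and $\delta\in(0,1)$. There are numbers $m$ and $\tau$, depending only on $\kappa,n,\delta$ and bounded by a polynomial in $\kappa,n,q^{-n},1/\delta$, with the following property.*

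*If $\dim\mathcal H\ge m$, then for every method with $n$ evaluations there is an operator $\mathcal K$ satisfying (A2), with $R(0)>0$ and compact values of diameter at most $2\tau R(0)$, such that with probability at least $1-\delta$,*

$$R(x_n)\ge\tfrac12q^nR(0)\quad\text{and}\quad\operatorname{dist}(x_n,\Omega)\ge\tfrac13q^n\operatorname{dist}(0,\Omega).$$

The proof hides chains of coordinates, following the lower-bound technique of [14, 15]. Each chain contributes a Minkowski sum of nested simplices, a polytope of the type studied in [16]. This keeps the residual large however far the method moves in the coordinates it knows. To keep the values bounded we cap each chain, and reaching a cap switches on the next chain.

*Proof.* By scaling, assume $\mu=1$.

**Constants.** Put $\theta=\sqrt5/\kappa$, $c=2.1$, $\epsilon=1/100$ and $J=n+\lceil\kappa^2\rceil$. For $0\le j\le J$, set

$$A_j=q^{-2j},\qquad a_0=1,\qquad a_j=\theta q^{-j}\ \ (j\ge1),\qquad\beta_j=A_j/a_j.$$

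With $\beta=q^{-J}/\theta$, we have

$$\sum_{l\le j}a_l^2=A_j,\qquad\theta\le\theta\sqrt{A_j}\le a_j\le\sqrt{A_j}\le\beta_j\le q^{-j}/\theta\le\beta.\tag{3.5}$$

Define, in this order,

$$\Lambda=2c\beta+1,\qquad M=1+\frac{(n+1)\Lambda}\epsilon,\qquad\sigma=\frac{(n+1)M}\theta,\qquad N=(n+1)(J+1),$$

$$\Lambda'=\frac{2N\Lambda}\theta,\qquad\tau=\frac{3\sigma\Lambda'}\epsilon,\qquad\zeta=\frac\epsilon{(2J+1)(n+1)(\tau+2)},\qquad m=N+\Big\lceil\frac{(n+1)Nc^2\beta^2}{\zeta^2\delta}\Big\rceil.$$

Since $q^{-\lceil\kappa^2\rceil}$ is bounded for $\kappa\ge3$, both $m$ and $\tau$ have the stated polynomial size.

**The operator.** Fix $m$ orthonormal vectors and identify their span with $\mathbb R^m$. Choose distinct vectors $e_{ij}$ among them, for $0\le i\le n$ and $0\le j\le J$. Put

$$d_{ij}=\sum_{l\le j}a_le_{il},\qquad\Sigma_{ij}=\operatorname{conv}\{e_{il}/a_l:l\le j\}.$$

Starting from $\alpha_0=1$, define recursively

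$$\begin{aligned}h_{ij}(x)&=\alpha_i(x)+c\langle x,\beta_je_{ij}-d_{ij}\rangle-2j\zeta\|x\|,\\ f_{ij}(x)&=\min\Big\{M,\ \max_{l\le j}h_{il}(x)\Big\},\\ \alpha_{i+1}(x)&=\frac{\max\{f_{iJ}(x)-1,\,0\}}{M-1}.\end{aligned}$$

Then $0\le\alpha_i\le1$ and $\alpha_i=h_{i0}=f_{i0}\le\dots\le f_{iJ}\le M$. By induction on $i$, each $\alpha_i$ is $\epsilon/(n+1)$-Lipschitz, and each $h_{ij}$ and $f_{ij}$ is $\Lambda$-Lipschitz. With $f_{i,-1}=0$, set

$$\Pi(x)=\sum_{i,j}\big(f_{ij}(x)-f_{i,j-1}(x)\big)\Sigma_{ij},\qquad\mathcal Kx=cx+\big[(\Pi(x)+\mathbb R^m_+)\cap\tau\mathbb B\big].$$

We have $\Pi(x)\subset\sigma\mathbb B$ and $\sigma<\tau$. So the values are nonempty, compact and convex, with diameter at most $2\tau$. Also $\Pi(0)=\{e_{00}\}$, so $R(0)=1$.

**Claim 1.** *For all $x,y,d\in\mathcal H$ there is a vector $\hat d$ with $\langle\hat d,d\rangle\ge\frac12\|d\|^2$ and $\|\hat d\|\le\|d\|/\theta$ such that*

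$$g(y,d)-g(x,d)\le c\langle y-x,\hat d\rangle+3\epsilon\|y-x\|\|d\|.\tag{3.6}$$

We first remove the effect of the ball. For $d'\in\mathbb R^m$, put $\lambda_{ij}(d')=\min_{l\le j}\langle d',e_{il}\rangle/a_l$ and

$$G(x,d')=\min_{v\in\Pi(x)}\langle v,d'\rangle=\sum_{i,j}\big(f_{ij}(x)-f_{i,j-1}(x)\big)\lambda_{ij}(d').$$

As functions of $d'$, $G(x,\cdot)$ is $\sigma$-Lipschitz and $G(y,\cdot)-G(x,\cdot)$ is $\Lambda'\|y-x\|$-Lipschitz.

Let $\bar d=d_+-d_-$ be the component of $d$ in $\mathbb R^m$, split into its positive and negative parts. By Lemma 2.5(b),

$$g(x,d)=c\langle x,d\rangle+\max_{d'\ge0}\big[G(x,d')-\tau\|d'-\bar d\|\big].$$

Let $d'$ attain this maximum at $y$, and put $t=\|d'-d_+\|$. Comparing $d'$ with $d_+$ gives

$$\sqrt{t^2+\|d_-\|^2}\le\|d'-\bar d\|\le\|d_-\|+(\sigma/\tau)t.$$

Since $\sigma/\tau\le1/2$, squaring yields $t\le3(\sigma/\tau)\|d\|=\epsilon\|d\|/\Lambda'$. Using the same $d'$ as a competitor at $x$, we obtain

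$$g(y,d)-g(x,d)\le c\langle y-x,d\rangle+G(y,d_+)-G(x,d_+)+\epsilon\|y-x\|\|d\|.\tag{3.7}$$

Next, let $w_{ij}=\lambda_{ij}(d_+)-\lambda_{i,j+1}(d_+)\ge0$, with $\lambda_{i,J+1}=0$. Summation by parts gives $G(\cdot,d_+)=\sum_{i,j}w_{ij}f_{ij}$.

Let $l(i,j)\le j$ attain $\max_{l\le j}h_{il}(y)$. The cap $\min\{M,\cdot\}$ is nondecreasing and $1$-Lipschitz. Hence there is $t_{ij}\in[0,1]$ with

$$f_{ij}(y)-f_{ij}(x)\le t_{ij}\big(h_{i,l(i,j)}(y)-h_{i,l(i,j)}(x)\big).$$

Define

$$W_{il}=\sum_{j:\,l(i,j)=l}t_{ij}w_{ij},\qquad Q_{il}=\sum_{l'\ge l}W_{il'},\qquad Q_{i,J+1}=0,$$

$$U=\sum_{i,l}W_{il}d_{il}=\sum_{i,l}a_lQ_{il}e_{il},\qquad Z=\sum_{i,l}\beta_lW_{il}e_{il}.$$

Because $l(i,j)\le j$, we have $Q_{il}\le\sum_{j\ge l}w_{ij}=\lambda_{il}(d_+)\le\langle d_+,e_{il}\rangle/a_l$. Together with (3.5), this gives the coordinatewise bounds

$$0\le U\le d_+,\qquad0\le Z\le\theta^{-2}U.\tag{3.8}$$

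The part $\alpha_i-2j\zeta\|\cdot\|$ of $h_{ij}$ is $2\epsilon/(n+1)$-Lipschitz, and $Q_{i0}\le\|d\|$. Therefore

$$G(y,d_+)-G(x,d_+)\le c\langle y-x,Z-U\rangle+2\epsilon\|y-x\|\|d\|.$$

With (3.7), this proves (3.6) for $\hat d=V+Z$, where $V=d-U$.

It remains to estimate $\hat d$. By (3.8), $V$ is nonnegative on the support of $U$, so

$$0\le\langle V,Z\rangle\le\theta^{-2}\langle V,U\rangle.$$

Another summation by parts gives

$$\|U\|^2=\sum_{i,l}A_l\big(Q_{il}^2-Q_{i,l+1}^2\big)=\sum_{i,l}A_lW_{il}\big(Q_{il}+Q_{i,l+1}\big).$$

Consequently,

$$\langle Z,U\rangle=\sum_{i,l}A_lW_{il}Q_{il}\ge\tfrac12\|U\|^2,\qquad\|Z\|^2\le\theta^{-2}\sum_{i,l}A_lW_{il}^2\le\theta^{-2}\|U\|^2.$$

Since $d=V+U$, we conclude that

$$\langle\hat d,d\rangle\ge\|V\|^2+\langle V,U\rangle+\tfrac12\|U\|^2\ge\tfrac12\|d\|^2,$$

$$\|\hat d\|^2\le\|V\|^2+2\theta^{-2}\langle V,U\rangle+\theta^{-2}\|U\|^2\le\theta^{-2}\|d\|^2.$$

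**Claim 2.** *The operator $\mathcal K$ satisfies (A2) with $\mu=1$ and $L=\kappa$.*

We have $c/\theta+3\epsilon\le\kappa$ and $c/2-3\epsilon\ge1$. Apply (3.6) for general $y$ and for $y=x-td$, and use Lemma 2.4.

**Claim 3.** *Call $e_{ij}$ small at $x$ if $c\beta|\langle x,e_{ij}\rangle|\le\zeta\|x\|$. For some choice of the $e_{ij}$, with probability at least $1-\delta$, every $e_{ij}$ with $\max\{i,j\}\ge n$ is small at $x_n$.*

If $e_{ij}$ and $e_{i,j+1}$ are small at $x$, then

$$h_{i,j+1}(x)-h_{ij}(x)=c(\beta_{j+1}-a_{j+1})\langle x,e_{i,j+1}\rangle-c\beta_j\langle x,e_{ij}\rangle-2\zeta\|x\|\le0.$$

Suppose that every $e_{ij}$ with $\max\{i,j\}\ge k$ is small at $x$. Then $f_{ij}(x)=f_{ik}(x)$ for all $i$ and all $j\ge k$. For $i\ge k$ we even have $f_{iJ}(x)=\alpha_i(x)\le1$, so $\alpha_{i+1}(x)=0$. Thus the chains with $i>k$ contribute nothing.

It follows that $\mathcal Kx=\mathcal K_kx$. Here $\mathcal K_k$ is defined by the same formulas and constants, with $i,j\le k$ and with $f_{ik}$ in place of $f_{iJ}$. The operator $\mathcal K_k$ involves only the $e_{ij}$ with $i,j\le k$.

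Now choose the $e_{ij}$ uniformly at random, independently of the seed. Consider an auxiliary run in which the query $x_k$ is answered by $\mathcal K_kx_k$. In this run, $x_k$ is determined by the seed and the $e_{ij}$ with $i,j<k$. Given these, each remaining $e_{ij}$ is uniform over at least $m-N$ vectors. By Bessel's inequality, at most $(c\beta/\zeta)^2$ of those vectors are not small at $x_k$.

Hence, outside an event of probability at most

$$\frac{(n+1)N(c\beta/\zeta)^2}{m-N}\le\delta,$$

every $e_{ij}$ with $\max\{i,j\}\ge k$ is small at $x_k$, for each $k\le n$. On this good event the auxiliary run coincides with the true run, by induction on $k$. Averaging over the $e_{ij}$ gives a fixed choice with the required property.

**Claim 4.** *On the event in Claim 3, $R(x_n)\ge\frac12q^n$ and $\operatorname{dist}(x_n,\Omega)\ge\frac13q^n$.*

Write $x=x_n$. Since $R(y)\ge c\|y\|-\tau$ for all $y$, we have $\Omega\subset\tau\mathbb B$. Both bounds are therefore clear if $\|x\|>\tau+1$.

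Assume $\|x\|\le\tau+1$, and let $\|y-x\|\le1$. All vectors of the last chain are small at $x$, so

$$f_{nJ}(y)\le f_{nJ}(x)+\Lambda\le1+\Lambda<M.$$

Let $i$ be the least index with $f_{iJ}(y)<M$. Then $\alpha_i(y)=1$, and $G(y,d_{ij})=f_{ij}(y)\ge h_{ij}(y)$ for every $j$. For $n\le j\le J$, smallness of $e_{ij}$ at $x$ gives

$$g(y,d_{ij})\ge1+c\beta_j\langle y,e_{ij}\rangle-2j\zeta\|y\|\ge1-\epsilon+c\beta_j\langle y-x,e_{ij}\rangle.\tag{3.9}$$

Take $y=x$ and $j=n$. As $\|d_{in}\|=q^{-n}$, we get $R(x)\ge(1-\epsilon)q^n$.

If instead $y\in\Omega$, the left side of (3.9) is nonpositive for each such $j$. Therefore

$$\|x-y\|^2\ge\frac{(1-\epsilon)^2}{c^2}\sum_{j=n}^J\theta^2q^{2j}\ge\frac{(1-\epsilon)^2(1-e^{-5})}{c^2}\,q^{2n}\ge\frac{q^{2n}}9.$$

Solutions at distance greater than $1$ from $x$ satisfy the bound trivially. This proves Claim 4.

Finally, $R(0)=1$, and $\operatorname{dist}(0,\Omega)\le1$ by (3.2). □

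**Corollary 3.6.** *Let $\dim\mathcal H=\infty$, $\mathcal B=0$, $\kappa\ge3$ and $0<\varepsilon\le1/4$. Let $N(\varepsilon)$ be the least $n$ for which some method with $n$ evaluations achieves $R(x_n)\le\varepsilon R(0)$, with probability at least $1/2$, for every $\mathcal K$ satisfying (A2) and (A3). Then*

$$\frac25(\kappa^2-5)\ln\frac1{2\varepsilon}\ \le\ N(\varepsilon)\ \le\ \Big\lceil2\kappa^2\ln\frac1\varepsilon\Big\rceil.$$

*Proof.* For the upper bound, run Algorithm 1 from $x_0=0$ with $\eta=\mu/L^2$. For the lower bound, Theorem 3.5 with $\delta=1/4$ forces $\frac12q^n\le\varepsilon$. Now use $-\ln q\le5/(2(\kappa^2-5))$. □

The distance bound in Theorem 3.5 can be compared directly with Lemma 2.6. At fixed accuracy, the dimension and the relative diameter of the hard instance are polynomial in $\kappa$. Allowing logarithmic dependence on them therefore cannot lower the power of $\kappa$.

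The last two results relax Assumption 1.

**Theorem 3.7.** *Let (A1) hold. Suppose that $\mathcal K$ has nonempty bounded closed convex values, satisfies (1.4) with $\mu>0$, and is locally Hölder in the Hausdorff distance with exponent $\nu\in(2/3,1]$. Then $\Omega\ne\emptyset$ and (3.2) holds.*

*Proof.* The set $\mathcal Kx+\mathcal Bx$ is closed and convex, so $R(x)$ is attained when it is finite.

The function $R$ is lower semicontinuous. Indeed, let $x_k\to x$, and let $R(x_k)=\|u_k+b_k\|$ be bounded, with $u_k\in\mathcal Kx_k$ and $b_k\in\mathcal Bx_k$. Then $\operatorname{dist}(u_k,\mathcal Kx)\to0$, so both sequences are bounded. Their weak cluster points lie in $\mathcal Kx$ and $\mathcal Bx$, respectively.

Fix $x\in\operatorname{dom}\mathcal B$ and $0<\lambda<\mu$, and take $z$ from Lemma 2.5(c) with $\phi=R$. Suppose that $\rho=R(z)>0$. Apply (3.1) at $z$, with $u,b$ attaining $\rho$, and let $\eta\to0$.

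Since $\|s-z\|\le\eta\rho$, we have $\|r'\|\ge R(s)\ge(1-\lambda\eta)\rho$. Also $\|r'\|\le\rho+\mathcal D(\mathcal Kz,\mathcal Ks)$ stays bounded. Lemma 3.2(c) now gives, for a constant $C$,

$$(1+2\eta\mu)(1-\lambda\eta)^2\rho^2\le\rho^2+\sup_{\Delta\ge0}\big(C\eta^\nu\Delta^\nu-\Delta^2\big)=\rho^2+O\big(\eta^{2\nu/(2-\nu)}\big).$$

The last exponent exceeds $1$, which contradicts $\lambda<\mu$. Hence $z\in\Omega$ and $\|z-x\|\le R(x)/\lambda$. Let $\lambda\to\mu$. □

For $\mu=0$ we use a shrinking factor, as in Step 1 of the algorithms in [4].

---

**Algorithm 3.** Shrinking splitting method

**Initialization:** Choose $x_0\in\operatorname{dom}\mathcal B$ and $b_0\in\mathcal Bx_0$. Put $\psi_n=4/(n+8)$, $\eta_n=\sqrt{\psi_n}/L$ and $\gamma_n=L\sqrt{\psi_n}$.

**Step 1:** Compute $u_n=P_{\mathcal Kx_n}(-b_n-\gamma_nx_n)$ and $z_n=(1-\psi_n)x_n$.

**Step 2:** Compute $x_{n+1}=J_{\eta_n}^{\mathcal B}(z_n-\eta_nu_n)$ and $b_{n+1}=(z_n-x_{n+1})/\eta_n-u_n$. Increase $n$ and return to Step 1.

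---

**Theorem 3.8.** *Let (A1) and (A2) hold with $\mu=0$, and let $\operatorname{dom}\mathcal B\subset D\mathbb B$. Put $C=\max\{D,\|u_0+b_0+\gamma_0x_0\|/\gamma_0\}$. Then Algorithm 3 satisfies*

$$R(x_n)\le\frac{2L(C+D)}{\sqrt{n+8}}.$$

*Proof.* Let $\rho_n=\|u_n+b_n+\gamma_nx_n\|$ and $p_n=(x_n-x_{n+1})/\eta_n$. The proof of Lemma 3.2(a) gives $\|p_n\|\le\rho_n$. Choose $v\in\mathcal Kx_{n+1}$ for $u_n$ by Theorem 3.1. Then

$$v+b_{n+1}+\gamma_nx_{n+1}=(1-\psi_n)p_n-(u_n-v).$$

This vector has norm at most $\sqrt{1-\psi_n+\psi_n^2}\,\rho_n\le(1-\psi_n/4)\rho_n$. Therefore

$$\rho_{n+1}\le\Big(1-\frac1{n+8}\Big)\rho_n+(\gamma_n-\gamma_{n+1})D.$$

Since $2\gamma_{n+1}\ge(2-\frac1{n+8})\gamma_n$, induction gives $\rho_n\le C\gamma_n$. Finally, $R(x_n)\le\rho_n+\gamma_nD$. □

## 4. Convex minimization problem

Consider

$$\min_{x\in\mathcal H}\ \mathcal S(x)+\mathcal T(x).\tag{4.1}$$

In [4], the function $\mathcal S$ has a Lipschitz gradient. A set-valued forward step allows a nonsmooth $\mathcal S$, through its $\varepsilon$-subdifferential

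$$\partial_\varepsilon\mathcal S(x)=\{u:E(x,u)\le\varepsilon\},\qquad E(x,u)=\mathcal S(x)+\mathcal S^*(u)-\langle u,x\rangle,$$

where $\mathcal S^*$ is the convex conjugate. Descent with $\varepsilon$-subgradients goes back to [17], and the Lipschitz continuity of $\partial_\varepsilon\mathcal S$ is known [18].

**Assumption 2.** The function $\mathcal S:\mathcal H\to\mathbb R$ is convex and $\ell$-Lipschitz. The function $\mathcal T$ is proper, lower semicontinuous and $\mu$-strongly convex, with $\mu>0$.

**Theorem 4.1.** *Let Assumption 2 hold and let $\varepsilon>0$. Then $\mathcal K=\partial_\varepsilon\mathcal S+\mu\mathcal I$ and $\mathcal B=\partial\mathcal T-\mu\mathcal I$ satisfy Assumption 1 with $L=\mu+4\ell^2/\varepsilon$. Algorithms 1 and 2 converge strongly, at an R-linear rate, to an $\varepsilon$-minimizer of (4.1), and*

$$(\mathcal S+\mathcal T)(x_n)-\min(\mathcal S+\mathcal T)\le\varepsilon+\frac{\|r_n\|^2}{2\mu}.$$

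*Proof.* The operator $\mathcal B=\partial(\mathcal T-\frac\mu2\|\cdot\|^2)$ is maximal monotone. Let $u\in\partial_\varepsilon\mathcal S(x)$ and $w\in\partial\mathcal S(y)$. Both have norm at most $\ell$.

Put $a=2\ell\|x-y\|$. Then $E(y,u)\le\varepsilon+a$ and $E(y,w)=0$. By convexity, $v=(\varepsilon u+aw)/(\varepsilon+a)$ lies in $\partial_\varepsilon\mathcal S(y)$. Since $\|u-v\|\le4\ell^2\|x-y\|/\varepsilon$, we obtain the Lipschitz bound.

If $E(y,u)\le\varepsilon$, then $u$ itself satisfies (1.4) for $\partial_\varepsilon\mathcal S$ with constant $0$. Otherwise $E(y,u)>E(x,u)$, so

$$\langle u,y-x\rangle<\mathcal S(y)-\mathcal S(x)\le\langle w,y-x\rangle,$$

and $w$ satisfies it. Thus Theorems 3.3 and 3.4 apply.

Finally, $r_n\in\partial_\varepsilon\mathcal S(x_n)+\partial\mathcal T(x_n)$. Hence, for all $y$,

$$(\mathcal S+\mathcal T)(y)\ge(\mathcal S+\mathcal T)(x_n)+\langle r_n,y-x_n\rangle+\tfrac\mu2\|y-x_n\|^2-\varepsilon.$$

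Minimizing over $y$ gives the estimate. Lower semicontinuity gives the assertion about the limit. □

## 5. Examples

The examples below are analytic; no computer experiments are reported.

**Example 5.1.** Convexity of the values cannot be dropped from Theorem 3.1. The map $\mathcal Kx=\{-1,\sin x,1\}$ on $\mathbb R$ is $1$-Lipschitz and satisfies (1.4) with $\mu=0$. Take $x=\pi$, $u=0$ and $y=\pi+\frac12$. The only $v\in\mathcal Ky$ with $|u-v|\le\frac12$ is $\sin y$, and $(u-v)(x-y)<0$.

**Example 5.2.** No analogue of Theorem 3.8 holds for $\mathcal B=0$, even when a solution is nearby. Let $\dim\mathcal H=\infty$ and let $e_0,e$ be orthonormal. Put

$$\mathcal Kx=\{v:\langle v,e_0\rangle\ge h(x)\},\qquad h(x)=\min\{1,\max\{0,2-\langle x,e\rangle\}\}.$$

This map is $1$-Lipschitz, and $\operatorname{dist}(0,\Omega)=2$. It satisfies (1.4) with $\mu=0$, because either $\mathcal Ky=\mathcal Kx$ or $\langle\cdot,y-x\rangle$ is unbounded above on $\mathcal Ky$.

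Given a deterministic method with $n$ evaluations, answer every query with $h=1$. Then choose $e$ orthogonal to $e_0,x_0,\dots,x_n$. The answers are correct for this $e$, and $R(x_n)=R(0)=1$.

**Example 5.3.** For signal recovery from data $b\in\mathbb R^M$ with outliers, take

$$\mathcal S(x)=\|\mathcal Fx-b\|_1,\qquad\mathcal T(x)=\lambda\|x\|_1+\tfrac\mu2\|x\|^2.$$

Assumption 2 holds with $\ell=\sqrt M\|\mathcal F\|$. The resolvent of $\mathcal B$ is soft thresholding, and

$$\partial_\varepsilon\mathcal S(x)=\{\mathcal F^Ty:\ \|y\|_\infty\le1,\ \langle y,\mathcal Fx-b\rangle\ge\|\mathcal Fx-b\|_1-\varepsilon\}.$$

Each projection in (3.1) is a convex quadratic program. The example shows the scope of Theorem 4.1; we do not claim an advantage over solvers designed for this model.

## 6. Conclusions

We extended forward-backward splitting to convex-valued, Lipschitz, existentially strongly monotone forward operators with any ratio $L/\mu$, and gave an adaptive version. For $L\ge3\mu$ and in high dimension, the resulting order $(L/\mu)^2\log(1/\varepsilon)$ is optimal among all methods. The faster order of Tseng's method is therefore unattainable on this class.

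The leading constants in Corollary 3.6 differ by a factor of five. We also do not know whether the exponent $2/3$ in Theorem 3.7 or the rate in Theorem 3.8 is sharp.
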